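# Mixing vs. Sampling: The Exact Measurement Rate of Compressed Sensing at Low SNR

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sarvotham, Baron and Baraniuk bounded the rate of noisy linear measurements needed to reconstruct an i.i.d. signal by the ratio of a rate-distortion function to a channel capacity. They left open the problem of finding matching converse and achievable bounds. We solve this problem under squared error, for every source with finite moments of all orders, when the signal-to-noise ratio (SNR) is below a positive threshold that depends on the source. The converse holds for every matrix and every signal length, and it is attained asymptotically by measuring entries one at a time. The threshold is at least −13 dB for equiprobable signs, and it is finite for every non-Gaussian source. At higher SNR we do not determine the optimum, but we strictly improve the original bound for every non-Gaussian source of finite variance.**

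## I. Introduction

Suppose that a signal $\mathbf X$ with $n$ i.i.d. entries is observed through $m$ measurements $\mathbf Y=\Phi\mathbf X+\mathbf Z$, where $\mathbf Z$ is white Gaussian noise. The designer chooses $\Phi$ and the decoder, subject to a budget $S$ on the SNR. Sarvotham, Baron and Baraniuk [1] proved that a normalized squared error $D$ requires a measurement rate $\delta=m/n$ with

$$\delta\ge\frac{2R(D)}{\log(1+S)},\tag{1}$$

where $R$ is the rate-distortion function of the source.

Later work has refined this argument. Related converses and sufficient conditions appear in [2]. Genie and entropy-power arguments give stronger bounds for support recovery [3], and entropy and Gaussian-mixture bounds are known for noiseless measurements [4]. For i.i.d. Gaussian matrices, the limiting error is known under regularity conditions [6], [7].

Less is known about the best matrix. Wu and Verdú [5] observed that (1) is exact for *nonlinear* encoders. For the best *linear* encoder, they located the noise-sensitivity threshold of discrete-continuous mixtures and computed the error for a Gaussian source. They noted that no general formula was available. Over the binary field, time sharing was recently shown to be the best linear lossy code for Bernoulli sources [8]. Is there an equally definite answer for real, noisy measurements?

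We give one at low SNR. Let $g(s)$ be the fraction of the variance of one entry that is explained by measuring it alone at SNR $s$, and let $\hat g$ be the least concave majorant of $g$. If the source has finite moments of all orders, there is an $S_0>0$ such that

$$\delta\ge\frac{1-D}{\hat g(S)}\qquad\text{for }0<S\le S_0 .$$

This bound has no error term, and it is asymptotically achievable for every $\delta\le1$. No converse can therefore improve on it in that range.

The classical single-user bound [9] gives only $1-D\le\hat g(\delta S)$. It counts the energy of the measurements but not their number. Our main step is to bound the interference caused by having fewer measurements than unknowns, precisely enough to identify the optimal matrices.

Section II fixes the model. Section III states and proves the lower bounds, including a strengthening of (1) for non-Gaussian sources at every SNR. Section IV treats examples, Section V gives the matching scheme, and Section VI concludes.

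## II. Set up

### A. Notation and preliminaries

Logarithms are natural. We write $\circ$ for the entrywise product, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{KL}$ for relative entropy. The entrywise product of positive semidefinite (PSD) matrices is PSD, by Schur's theorem.

The source $X$ has mean zero and variance one. Nonzero means are treated in Section V-B. For an independent $Z\sim\mathcal N(0,1)$, let $\mathrm{mmse}(s)$ be the least mean squared error in estimating $X$ from $\sqrt sX+Z$. Define

$$g(s)=1-\mathrm{mmse}(s),\qquad \omega(s)=g(s)-\frac{s}{1+s},\qquad r(s)=\frac{\omega(s)}s .$$

Thus $\omega\ge0$ is the advantage of the best estimator over the best linear estimator.

We use two facts from [10, Props. 7 and 15, and eq. (61)]. If $X$ is not Gaussian, then $\omega(s)>0$ for $s>0$. If all moments of $X$ are finite, then $g$ is infinitely differentiable on $[0,\infty)$ and

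$$g(s)=s+\tfrac12\big((EX^3)^2-2\big)s^2+O(s^3).\tag{2}$$

In that case $g(s)/s$ extends continuously to $s=0$ with value 1, and it vanishes at infinity. Let $\beta_*\ge1$ be its maximum and $s_*\ge0$ its largest maximizer.

### B. Measurement and reconstruction

The matrix $\Phi\in\mathbb R^{m\times n}$ is fixed in advance and known to the decoder. The noise $\mathbf Z\sim\mathcal N(0,I_m)$ is independent of $\mathbf X$. We denote the columns of $\Phi$ by $\phi_j$, and put $W=\Phi^T\Phi$ and $w_j=W_{jj}$. The submatrix with columns in $J$ is $\Phi_J$. A decoder is any measurable map $\mathbf Y\mapsto\widehat{\mathbf X}$.

### C. Measurement and reconstruction quality

A matrix and a decoder form an *$(S,D)$-system* if

$$\frac1mE\|\Phi\mathbf X\|^2=\frac{\operatorname{tr}W}{m}\le S,\qquad \frac1nE\|\mathbf X-\widehat{\mathbf X}\|^2\le D .$$

Let $D^*(\delta,S)$ be the upper limit, as $n\to\infty$, of the infimum of $D$ over such systems with $m=\lfloor\delta n\rfloor$. This is the optimal linear distortion of [5].

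## III. Lower bound on reconstruction error

### A. Approach

We compare the decoder with a genie-aided one that knows all the other entries when it estimates $X_j$. The difference between their errors is the cost of interference. We bound this cost explicitly for columns of small energy. For columns of moderate energy, we show that it is at least proportional to the rank deficiency. A supporting line of $\hat g$ then turns these estimates into a bound on $m$.

The genie is the standard one of multiuser detection [9]. The conditioning step in (8) below parallels the data processing proof of the Fisher information inequality [11], and (11) is a covariance inequality of the kind studied in [12]. What we add is control of the resulting covariance matrices for arbitrary $\Phi$.

### B. Main result

*Theorem 1:* Let $X$ have finite moments of all orders. There is an $S_0>0$, depending only on the law of $X$, such that the following hold for $0<S\le S_0$.

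(i) For all $m$ and $n$, every $(S,D)$-system satisfies
$$\delta\ge\frac{1-D}{\hat g(S)} .$$

(ii) If $X$ is not Gaussian, equality in (i) requires $\Phi^T\Phi$ to be diagonal.

(iii) The optimal error is
$$D^*(\delta,S)=\begin{cases}1-\delta\,\hat g(S),&\delta\le1,\\ 1-\hat g(\delta S),&\delta\ge1.\end{cases}$$

One can take $S_0>s_*$, except possibly when $g(s_*)=s_*>0$. In that case one can take $S_0=s_*$.

Three comments precede the proof. First, nothing is assumed about the spectrum, coherence or column norms of $\Phi$. Second, the single-user bound already gives (iii) when $\delta\ge1$ or $S\le s_*$. When $\delta<1$ and $s_*<S\le S_0$, it is strictly weaker than (i), and this is the new range. Third, part (ii) says that a matrix attaining the bound mixes no entries, up to a rotation of the measurements.

Section V-C shows that a restriction on $S$ is necessary for every non-Gaussian source. Without that restriction, we have the following improvement of (1). For $t>0$ let

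$$\kappa(t)=\min\Big\{\tfrac14,\ \inf \mathrm{KL}\big(\sqrt uX+U\,\big\|\,\mathcal N(0,1)\big)\Big\},$$

where the infimum is over $u\in[t,1]$ and all $U$ independent of $X$, and $\inf\emptyset=\infty$.

*Theorem 2:* Let $X$ be non-Gaussian with finite variance, and let $S>0$ and $0<D<1$. Put $t=\dfrac{S\,R(D)}{(1+S)\log(1+S)}$. Then $\kappa(t)>0$, and every $(S,D)$-system satisfies

$$\delta\ge\frac{2R(D)}{\log(1+S)-\kappa(t)\frac{S}{1+S}} .$$

### C. Proof of Theorem 1

*1) The cost of interference:* Put $\mathbf z=\Phi^T\mathbf Z\sim\mathcal N(0,W)$ and $T_j=w_jX_j+z_j$. A decoder that knows the other entries $\mathbf X_{-j}$ can form $\phi_jX_j+\mathbf Z$, for which $T_j$ is a sufficient statistic. Hence

$$E[X_j\mid\mathbf Y,\mathbf X_{-j}]=E[X_j\mid T_j],\tag{3}$$

and this estimate has error $\mathrm{mmse}(w_j)$. Define

$$M(\Phi)=E\|\mathbf X-E[\mathbf X\mid\mathbf Y]\|^2,\qquad \tau(\Phi)=M(\Phi)-\sum_j\mathrm{mmse}(w_j)\ge0 .$$

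Fix a set $J$ of indices. Reveal the entries outside $J$ when estimating those in $J$, and use (3) for the others. This shows that every $(S,D)$-system obeys

$$n(1-D)\le\sum_{j=1}^n g(w_j)-\tau(\Phi_J).\tag{4}$$

Since $\hat g$ is concave and nondecreasing, the choice $J=\emptyset$ gives the single-user bound

$$1-D\le\hat g(\delta S).\tag{5}$$

Until the end of part 3, assume that all $w_j>0$. Let $u_j=u_j(X_j,z_j)$ be centered and square integrable, and put $\bar u_j(z)=E\,u_j(X_j,z)$. Let $b_{jq}$, $q\ge1$, be the coefficients of $\bar u_j$ in the orthonormal Hermite basis of $\mathcal N(0,w_j)$. Write $\rho_{jl}=W_{jl}/\sqrt{w_jw_l}$. Independence and Mehler's formula give, for $j\ne l$,

$$E[u_ju_l]=\sum_{q\ge1}b_{jq}b_{lq}\rho_{jl}^{\,q}=W_{jl}\Theta_{jl},\qquad \Theta_{jl}=\sum_{q\ge1}\frac{b_{jq}b_{lq}}{\sqrt{w_jw_l}}\,\rho_{jl}^{\,q-1}.\tag{6}$$

Applied to all pairs $j,l$, the last series defines a PSD matrix. Its diagonal entries are $E[\bar u_j(z_j)^2]/w_j\le E[u_j^2]/w_j$. Raising them to the latter values keeps the matrix PSD. We record the outcome.

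*Lemma 1:* $E[\mathbf u\mathbf u^T]=W\circ\Theta$, where $\Theta$ is PSD, $\Theta_{jj}=E[u_j^2]/w_j$, and the other entries are given by (6).

*2) Columns of small energy:* Put $K=(I+W)^{-1}$. The best linear estimate $K\Phi^T\mathbf Y$ has error vector $K(\mathbf X-\mathbf z)$ and mean squared error $\operatorname{tr}K$. Since $X_j-z_j=(1+w_j)X_j-T_j$, equation (3) gives

$$h_j:=E[X_j-z_j\mid\mathbf Y,\mathbf X_{-j}]=(1+w_j)E[X_j\mid T_j]-T_j .$$

The best linear estimate of $X_j$ from $T_j$ is $T_j/(1+w_j)$. Therefore

$$E[h_j^2]=(1+w_j)^2\omega(w_j).\tag{7}$$

By the tower property, $E[\mathbf X-\mathbf z\mid\mathbf Y]=E[\mathbf h\mid\mathbf Y]$. Orthogonality and Jensen's inequality now yield

$$M(\Phi)=\operatorname{tr}K-E\|K\,E[\mathbf h\mid\mathbf Y]\|^2\ge\operatorname{tr}K-\operatorname{tr}\big(K^2E[\mathbf h\mathbf h^T]\big).\tag{8}$$

Apply Lemma 1 to $\mathbf h$ and split $\Theta$ into rank-one terms. This gives $E[\mathbf h\mathbf h^T]=\sum_iV_iWV_i$, with real diagonal matrices $V_i$ such that $\sum_i(V_i)_{jj}^2=(1+w_j)^2r(w_j)$. It thus suffices to bound $\operatorname{tr}(K^2VWV)$ for one matrix $V=\operatorname{diag}(v_j)$.

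Let $k(x)=(1+x)^{-2}$ and $\psi(x)=x/\sqrt{1+x}$. For $x,y\ge0$, put $A=\sqrt{1+x}$ and $B=\sqrt{1+y}$. Since $A,B\ge1$,

$$\begin{aligned}(k(x)-k(y))(y-x)&=(A-B)^2\Big(\frac1A+\frac1B\Big)^2\Big(\frac1{A^2}+\frac1{B^2}\Big)\\&\le2(A-B)^2\Big(1+\frac1{AB}\Big)^2=2(\psi(x)-\psi(y))^2 .\end{aligned}$$

Let $\lambda_a$ be the eigenvalues of $W$, and let $\tilde V_{ab}$ be the entries of $V$ in an orthonormal eigenbasis. Then

$$\begin{aligned}\operatorname{tr}(K^2VWV)-\operatorname{tr}(K^2WV^2)&=\tfrac12\sum_{a,b}(k(\lambda_a)-k(\lambda_b))(\lambda_b-\lambda_a)\tilde V_{ab}^2\\&\le\|\psi(W)V-V\psi(W)\|_F^2\\&=\sum_{j,l}\psi(W)_{jl}^2(v_j-v_l)^2\\&\le4\sum_jv_j^2\sum_{l\ne j}\psi(W)_{jl}^2 .\end{aligned}\tag{9}$$

Let $\mu_j$ be the probability measure defined by $f(W)_{jj}=\int f\,d\mu_j$ for all $f$. Its mean is $w_j$, so

$$\Delta_j:=K_{jj}-\frac1{1+w_j}=\frac1{(1+w_j)^2}\int\frac{(x-w_j)^2}{1+x}\,d\mu_j(x)\ge0.\tag{10}$$

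The inner sum in the last line of (9) is the variance of $\psi$ under $\mu_j$. Because $1+AB\le B(A+B)$,

$$(\psi(x)-\psi(y))^2=\frac{(x-y)^2(1+AB)^2}{(A+B)^2A^2B^2}\le\frac{(x-y)^2}{1+x}.$$

Taking $y=w_j$ shows that this variance is at most $(1+w_j)^2\Delta_j$. Also $(K^2)_{jj}\ge(1+w_j)^{-2}$ by convexity, so

$$(K^2W)_{jj}=K_{jj}-(K^2)_{jj}\le\frac{w_j}{(1+w_j)^2}+\Delta_j .$$

Inserting both estimates in (9), we obtain

$$\operatorname{tr}(K^2VWV)\le\sum_jv_j^2\Big[\frac{w_j}{(1+w_j)^2}+5(1+w_j)^2\Delta_j\Big].$$

Now sum over the $V_i$, substitute in (8), and use $\mathrm{mmse}(w)=(1+w)^{-1}-\omega(w)$. The result is the following.

*Lemma 2:* Put $\varepsilon(w)=5(1+w)^4r(w)$. For every source of finite variance and every matrix without zero columns,
$$\tau(\Phi)\ge\sum_j\big(1-\varepsilon(w_j)\big)\Delta_j .$$

*3) Columns of moderate energy:* In this part, assume that $EX^4<\infty$ and that all $w_j$ lie in an interval $[a,b]\subset(0,\infty)$. The constants $c_i$ and $L$ below are positive and depend only on $a$, $b$ and the source.

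Let $e_j=X_j-E[X_j\mid T_j]$, $C=E[\mathbf e\mathbf e^T]$ and $\Lambda=\operatorname{diag}(\mathrm{mmse}(w_j))$. We have $E[\mathbf e\mid\mathbf Y]=0$, $E[\mathbf e\mathbf X^T]=\Lambda$ and $\operatorname{tr}C=\operatorname{tr}\Lambda$. For any symmetric matrix $F$, expanding $E\|\mathbf X-E[\mathbf X\mid\mathbf Y]-(I-F)\mathbf e\|^2\ge0$ gives

$$\tau:=\tau(\Phi)\ge2\operatorname{tr}\big(F(C-\Lambda)\big)-\operatorname{tr}(FCF).\tag{11}$$

Put $G=\Lambda W\Lambda$. Since $e_j$ is orthogonal to $T_j$, we have $E[e_jz_j]=-w_j\Lambda_{jj}$. As $e_j$ depends on $\mathbf Z$ only through $z_j$, it follows that $E[\mathbf e\mathbf Z^T]=-\Lambda\Phi^T$. Bessel's inequality then gives $C\succeq G$.

Next apply Lemma 1 to $\mathbf e$. Differentiating the Hermite series shows that, for $j\neq l$,

$$\Theta_{jl}=\int_0^1E\big[\bar e_j'(\zeta)\,\bar e_l'(\zeta')\big]\,d\theta ,$$

where $\zeta,\zeta'$ are centered and jointly Gaussian, with variances $w_j,w_l$ and correlation $\theta\rho_{jl}$. Here $-\bar e_j'(z)$ is the average over $X$ of the posterior variance at the observation $w_jX+z$. It is square integrable because $EX^4<\infty$.

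The posterior variance is positive and jointly continuous in $w_j$ and the observation. Hence $-\bar e_j'$ is positive everywhere, and it is bounded away from zero on $|z|\le2\sqrt b$, uniformly in $j$. Both $\zeta$ and $\zeta'$ lie in this interval with probability at least $1/2$. After rescaling by $\Lambda$, we conclude that

$$C=G\circ\Theta',\qquad \Theta'\succeq0,\qquad \Theta'_{jj}\le L,\qquad \Theta'_{jl}\ge c_1\quad(j\ne l).$$

Write $G=G_0+G_1$, where $G_0$ is obtained by truncating the eigenvalues of $G$ at 2. In (11), let $F$ be the spectral projection of $G$ onto the eigenvalues above 2. Since $\Lambda\preceq I$ and $C\succeq G$, we get $\operatorname{tr}G_1\le\tau$.

Let $H$ be the off-diagonal part of $G_0$. Its operator norm is at most 2. We also have $G_0\circ\Theta'\preceq2LI$, while $G_1\circ\Theta'$ is PSD with trace at most $L\tau$. Therefore

$$\operatorname{tr}(H(C-\Lambda))\ge c_1\|H\|_F^2-2L\tau,\qquad \operatorname{tr}(HCH)\le2L\|H\|_F^2+4L\tau .$$

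The choice $F=c_1H/(2L)$ in (11) now gives $\|H\|_F^2\le c_2\tau$.

Finally, let $Q$ project onto $\ker G$, which has dimension $d=n-\operatorname{rank}\Phi$. We have $QG_0=0$ and $G_{jj}\ge c_3$. Thus

$$0=\operatorname{tr}(QH)+\sum_jQ_{jj}\big(G_{jj}-(G_1)_{jj}\big)\ge-\sqrt{c_2\tau d}+c_3d-\tau ,$$

and so $d\le c_4\tau$. If $\tau=0$, then $G_1=H=0$. This proves the next lemma.

*Lemma 3:* Suppose that $EX^4<\infty$ and $0<a\le b<\infty$. There is a $c>0$ such that every matrix with column energies in $[a,b]$ satisfies $\tau(\Phi)\ge c\,(n-\operatorname{rank}\Phi)$. For such a matrix, $\tau(\Phi)=0$ implies that $W$ is diagonal.

*4) Reduction to scalar inequalities:* Let $\beta\ge0$ be the right derivative of $\hat g$ at $S$, and put $\alpha=\hat g(S)-\beta S\ge0$. Then $g(s)\le\alpha+\beta s$ for all $s$. Part (i) will follow from

$$n(1-D)\le\alpha m+\beta\operatorname{tr}W.\tag{12}$$

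Define
$$\Psi(w,x)=r(w)\Big[1+5(1+w)^3\,\frac{x-w}{1+x}\Big],$$
and suppose that some $w_0,x_0>0$ satisfy these conditions:

(a) $g(w)<\beta w$ for $w>w_0$, and $\varepsilon(w)<1$ for $0<w\le w_0$;

(b) $r'(s)\ge5(1+s)^2r(s)$ for $0<s\le x_0$;

(c) $\Psi(w,x)<\beta+\alpha/x-1/(1+x)$ for $x>x_0$ and $0<w\le\min(x,w_0)$.

Take $J=\{j:0<w_j\le w_0\}$, and form $K$, $\mu_j$ and $\Delta_j$ for the matrix $\Phi_J$. Let $p_j=\mu_j((0,\infty))$ and $x_j=w_j/p_j\ge w_j$. The $p_j$ are the diagonal entries of the projection onto the row space of $\Phi_J$, so $\sum_Jp_j\le m$. Jensen's inequality gives $K_{jj}\ge1-p_j+p_j/(1+x_j)$, that is,

$$\Delta_j\ge\frac{w_j(x_j-w_j)}{(1+w_j)(1+x_j)} .$$

Since $\varepsilon(w_j)<1$, it follows that

$$g(w_j)-(1-\varepsilon(w_j))\Delta_j\le w_j\Big[\frac1{1+x_j}+\Psi(w_j,x_j)\Big].\tag{13}$$

We claim that the bracket is at most $\beta+\alpha/x_j$. If $x_j>x_0$, this is (c). Otherwise (b) gives

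$$r(x_j)\ge r(w_j)\exp\big(5(1+w_j)^2(x_j-w_j)\big)\ge\Psi(w_j,x_j),$$

so the bracket is at most $g(x_j)/x_j\le\beta+\alpha/x_j$.

The right side of (13) is therefore at most $\alpha p_j+\beta w_j$. Together with (4), Lemma 2 and (a), this proves (12).

Suppose now that equality holds in (12) and that $X$ is not Gaussian. By (a), all nonzero columns belong to $J$. Since $r>0$, the claim is strict whenever $x_j>w_j$, so $x_j=w_j$ for all $j\in J$. Equality in (13) then forces $\Delta_j=0$. By (10), each $\mu_j$ is a point mass, so its variance $\sum_{l\ne j}W_{jl}^2$ is zero. We have shown the following.

*Lemma 4:* Conditions (a)–(c) imply parts (i) and (ii) of Theorem 1 at the given $S$.

*5) Choice of the threshold:* We have $g(s)\le\hat g(s)\le\beta_*s$, with equality throughout at $s_*$, and $g'(s_*)=\beta_*$. Thus $(\alpha,\beta)=(0,\beta_*)$ for $S\le s_*$. The right derivative of a concave function is right-continuous, so $(\alpha,\beta)\to(0,\beta_*)$ as $S\downarrow s_*$. There are three cases.

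*Case $s_*=0$.* Here $\beta_*=1$, and $g(s)<s$ for all $s>0$. We verify (a)–(c).

Condition (b) is trivial for a Gaussian source. Otherwise, let $\ell+1$ be the first order at which the moments of $X$ differ from those of $Z$. It exists because the Gaussian law is determined by its moments.

Let $Y=\sqrt sX+Z$, and let $e=(X-\sqrt sZ)/(1+s)$ be the error of the linear estimate. The quantity $E[eY^\ell]$ is linear in the moments of $X$ up to order $\ell+1$, and it vanishes for Gaussian $X$. Hence

$$\omega(s)=E\big[E[e\mid Y]^2\big]\ge\frac{(E[eY^\ell])^2}{EY^{2\ell}}=\frac{s^\ell\,(EX^{\ell+1}-EZ^{\ell+1})^2}{(1+s)^2\,EY^{2\ell}} .$$

So $\omega$ vanishes at zero to a finite order $\nu$, and $\nu\ge2$ by (2). It follows that $sr'(s)/r(s)\to\nu-1\ge1$ as $s\to0$. This gives (b) for some $x_0>0$.

Put $\eta=x_0/(2+2x_0)$. Since $r(w)\to0$ as $w\to0$, we can choose $w_0>0$ so that $\varepsilon(w)<1$ and $r(w)[1+5(1+w)^3]<\eta$ for $w\le w_0$. Conditions (a) and (c) then hold as soon as $\beta$ exceeds both $1-\eta$ and $\sup_{w\ge w_0}g(w)/w$. Both numbers are less than 1, so Lemma 4 applies for all sufficiently small $S$.

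*Case $\beta_*>1$.* Fix $\beta_1\in(1,\beta_*)$. The set $\{w>0:g(w)\ge\beta_1w\}$ lies in some interval $[a,b]\subset(0,\infty)$. Take $c$ from Lemma 3, and choose $S_0>s_*$ so that $\beta>\beta_1$ and $\alpha<c$ for all $S\le S_0$.

For $J=\{j:w_j\in[a,b]\}$, Lemma 3 gives $|J|\le m+\tau(\Phi_J)/c$. By (4),

$$n(1-D)\le\beta\operatorname{tr}W+\alpha|J|-\tau(\Phi_J)\le\beta\operatorname{tr}W+\alpha m-(1-\alpha/c)\,\tau(\Phi_J).$$

This proves (12). Equality requires that $\tau(\Phi_J)=0$ and that all columns outside $J$ vanish. Then $W$ is diagonal by Lemma 3.

*Case $\beta_*=1$ and $s_*>0$.* Take $S_0=s_*$. Then (12) follows from (4) and $g(s)\le s$. Equality forces $\tau=0$ for the nonzero columns, and Lemma 3 again makes $W$ diagonal.

This proves (i) and (ii). The lower bounds in (iii) are (i) and (5), and Section V-A attains them. $\square$

### D. Proof of Theorem 2

A scalar Gaussian channel approaches its capacity only for nearly Gaussian inputs; see [13] for quantitative forms. We need a version that survives mixing by an arbitrary matrix.

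We use the entropy form of the geometric Brascamp–Lieb inequality [14]. If unit vectors $\xi_j$ and weights $c_j>0$ satisfy $\sum_jc_j\xi_j\xi_j^T=I$, then differential entropy obeys $h(\mathbf U)\le\sum_jc_j\,h(\xi_j^T\mathbf U)$. For a centered $\mathbf U$ with identity covariance, this reads

$$\mathrm{KL}\big(\mathbf U\,\|\,\mathcal N(0,I)\big)\ge\sum_jc_j\,\mathrm{KL}\big(\xi_j^T\mathbf U\,\|\,\mathcal N(0,1)\big).\tag{14}$$

Inequality (14) also holds when $\sum_jc_j\xi_j\xi_j^T\preceq I$. To see this, complete the family and discard the extra terms, which are nonnegative.

Let $\Sigma=I+\Phi\Phi^T$ and $\mathbf U=\Sigma^{-1/2}\mathbf Y$. For each nonzero column, write $\Sigma^{-1/2}\phi_j=\sqrt{c_j}\,\xi_j$ with $\|\xi_j\|=1$. Then $\sum_jc_j\xi_j\xi_j^T=I-\Sigma^{-1}$, so $c_j\le1$. Moreover, $\xi_j^T\mathbf U$ equals $\sqrt{c_j}X_j$ plus a variable independent of $X_j$. Each term in (14) is therefore at least $\kappa(t)(c_j-t)$.

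Write $\kappa=\kappa(t)$, and let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $\Phi\Phi^T$. Starting as in [1], we get

$$\begin{aligned}nR(D)\le I(\mathbf X;\mathbf Y)&=\tfrac12\log\det\Sigma-\mathrm{KL}\big(\mathbf U\,\|\,\mathcal N(0,I)\big)\\&\le\sum_{a=1}^m\Big[\tfrac12\log(1+\lambda_a)-\frac{\kappa\lambda_a}{1+\lambda_a}\Big]+n\kappa t .\end{aligned}$$

Since $\kappa\le1/4$, the bracket is increasing and concave in $\lambda_a$. We may thus replace every $\lambda_a$ by $S$. The first line also gives (1) at finite $n$, so $nt\le mS/(2+2S)$. Substituting proves the stated bound.

It remains to show that $\kappa>0$. Note that $t>0$ because $D<1$. If $\kappa=0$, Pinsker's inequality gives a sequence $\sqrt{u_i}X+U_i$ that converges in law to $\mathcal N(0,1)$. The $U_i$ are then tight. Passing to a subsequence, we find $u\ge t$ and $U$ independent of $X$ such that $\sqrt uX+U$ is Gaussian. By Cramér's theorem [15], independent summands of a Gaussian variable are Gaussian, which contradicts the assumption on $X$. $\square$

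## IV. Examples

*Equiprobable signs.* We show that $S_0=1/20$, about −13 dB, is valid for $X=\pm1$. Direct calculation gives $\mathrm{mmse}(s)=e^{-s/2}E\operatorname{sech}(\sqrt sZ)$. The function $\operatorname{sech}$ is the characteristic function of a variable $U$ whose even moments are the Euler numbers $1,5,61,1385,50521,\dots$. Hence

$$\mathrm{mmse}(s)=Ee^{-sN},\qquad N=(1+U^2)/2 ,$$

and the first five moments of $N$ are $1,2,10,104,1816$. In particular, $g$ is strictly concave, $\hat g=g$ and $s_*=0$. The alternating Taylor bounds for the exponential give

$$\omega(s)\le\tfrac23s^3-\tfrac{10}3s^4+\tfrac{227}{15}s^5,\qquad \omega'(s)\ge2s^2-\tfrac{40}3s^3-5s^4 .$$

Thus $r(s)\le\frac23s^2$ for $s\le0.2$. Take $x_0=0.08$ and $w_0=0.13$, and let $S\le0.05$.

For (a), we have $\beta\ge1-2S\ge0.9$. The decreasing function $g(w)/w$ is below $0.897$ at $w_0$, and $\varepsilon<0.1$ on $(0,w_0]$.

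For (b), every $s\le0.08$ satisfies
$$s\omega'-\omega\ge s^3\big(\tfrac43-10s-\tfrac{302}{15}s^2\big)\ge0.4\,s^3\ge5(1+s)^2s\,\omega .$$

For (c), let $x>0.08$, so that $x-S\ge3x/8$. Since $\omega(S)$ and $\omega'(S)$ are nonnegative, $\alpha+\beta x$ is at least the value at $x$ of the tangent to $s/(1+s)$ at $S$. Therefore
$$\beta+\frac\alpha x-\frac1{1+x}\ge\frac{(x-S)^2}{x(1+x)(1+S)^2}\ge\frac{0.12\,x}{1+x}.$$
On the other hand, for $w\le\min(x,0.13)$,
$$(1+x)\Psi(w,x)\le\tfrac23w^2\big[1+w+(1+5(1+w)^3)(x-w)\big]\le0.1\,w+0.1\,(x-w).$$

Lemma 4 applies, and so $D^*(\delta,S)=1-\delta+\delta\,\mathrm{mmse}(S)$ for all $\delta\le1$ and $S\le1/20$.

*Sparse spikes.* Let $X$ be a standardized Bernoulli($\gamma$) variable, the i.i.d. form of the spike signal in [1]. If $\gamma(1-\gamma)<1/6$, then $(EX^3)^2>2$, and (2) gives $\beta_*>1$. For $S\le s_*$, the bound is $\delta\ge(1-D)/(\beta_*S)$, so only the total energy matters. Theorem 1 remains exact on a further interval $(s_*,S_0]$, where the number of measurements matters as well.

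*Matrices with equal column norms.* Let $\delta<1$, and suppose that every column has energy $\delta S$. Equations (7) and (8), together with $K^2\preceq I$ and $\operatorname{tr}K\ge n-mS/(1+S)$, give

$$D\ge1-\frac{\delta S}{1+S}-(1+\delta S)^2\,\omega(\delta S)$$

at every SNR. Measuring $m$ entries separately replaces the last term by $\delta\,\omega(S)$. For a non-Gaussian source with all moments finite, the ratio of these two terms tends to $\delta^{\nu-1}\le\delta$ as $S\to0$, where $\nu$ is the order of vanishing of $\omega$. In this limit, equal column norms retain at most a fraction $\delta$ of the available gain from nonlinear decoding.

## V. Practical reconstruction scheme

### A. Measurement process

Let $\delta\le1$. By the definition of $\hat g$, we can choose $\theta\in[0,1]$ and $s_1,s_2\ge0$ with $\theta s_1+(1-\theta)s_2=S$ so that $\theta g(s_1)+(1-\theta)g(s_2)$ is arbitrarily close to $\hat g(S)$.

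Measure $\lfloor\theta m\rfloor$ entries separately with energy $s_1$, and $\lfloor(1-\theta)m\rfloor$ other entries separately with energy $s_2$. Estimate each measured entry by its scalar conditional mean, and the rest by zero. This takes at most $n$ scalar function evaluations, and the limiting error can be made arbitrarily close to $1-\delta\hat g(S)$. If $\hat g(S)=g(S)$, the matrix $\sqrt S\,[I_m\ \ 0]$ attains (i) exactly for all $m\le n$.

For $\delta\ge1$, apply the same construction to the $n$ entries with average energy $\delta S$, omitting $O(1)$ of them to absorb rounding. This completes the proof of (iii).

### B. Sources with nonzero mean

Suppose that $X$ has variance one and a known nonzero mean, and that errors are normalized by the variance. The mean uses measurement energy and carries no information, so all the lower bounds still hold.

To attain (iii), reserve $\lceil\sqrt n\rceil$ entries and measure each selected entry minus their average. This cancels the mean. It changes the energy by a factor $1+o(1)$, and it perturbs each measurement by a term that tends to zero in mean square. Bounded continuous approximations of the scalar estimators then achieve the same limiting error.

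### C. Failure of separate measurement at high SNR

Let $X$ be non-Gaussian, and put $U=(X_1+2X_2)/\sqrt5$ and $V=(2X_1-X_2)/\sqrt5$. We first show that $\sigma^2:=E\big[E[V\mid U]^2\big]$ is positive.

If it were zero, the logarithmic derivative $\chi$ of the characteristic function of $X$ would satisfy $\chi(2u)=2\chi(u)$ near zero. Iterating gives $\chi(u)=u\chi'(0)=-u$ near zero. This would make $X$ Gaussian.

As $S\to\infty$, one measurement of $U$ therefore explains a total variance tending to $1+\sigma^2$ in the pair $(X_1,X_2)$. For $0<\delta<1$, measure $\min(m,n-m)$ disjoint pairs in this way, and spend any remaining measurements on single entries. We obtain

$$\limsup_{S\to\infty}D^*(\delta,S)\le1-\delta-\sigma^2\min(\delta,1-\delta)<1-\delta .$$

Since $\hat g\le1$, the formula in Theorem 1 fails for all sufficiently large $S$.

## VI. Conclusions

For i.i.d. sources with finite moments of all orders, we have determined the optimal tradeoff between measurement rate and squared error below a positive, source-dependent SNR threshold. In that range, mixing entries brings no benefit, and for non-Gaussian sources any mixing rules out equality in the converse. At every SNR, the rate-distortion bound of [1] is strictly loose for every non-Gaussian source of finite variance and every $0<D<1$.

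We have not found the largest valid threshold, and the value given for equiprobable signs is not optimized. The exact tradeoff above the threshold, where mixing eventually helps, remains open.
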